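# Symmetry and Symmetry Breaking of the Optimal Weights in Weighted $\ell_1$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nonuniform sparse model, the entries of a signal are divided into classes with known sparsity fractions, and the signal is recovered from Gaussian measurements by weighted $\ell_1$ minimization. The optimal weights are customarily assumed to be constant on each class. We ask whether this is true for the exact probability of recovery. For one class it is true in every finite dimension, and every flattening of the weights increases the probability. As a consequence, the cube maximizes all expected face numbers of a random central section among rectangular boxes. For two or more classes the assumption is false. It fails with four unknowns, and with many classes it can lose an exponential factor. It becomes exactly true again, in high dimension and for classes of any sizes, when the measurement ratio is above the recovery threshold. The proofs rest on a formula for the derivative of a Grassmann angle with respect to the weights.

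## 1 Introduction

Compressed sensing recovers a sparse vector from an underdetermined linear system, most often by $\ell_1$ minimization. When some entries are known to be nonzero more often than others, this knowledge can be built into the decoder by weighting the $\ell_1$ norm. The designer then has $n$ weights to choose.

Khajehnejad, Xu, Avestimehr and Hassibi [1] studied this choice when the entries fall into $u$ classes, each with a prescribed fraction of nonzero entries. Extending the polytope methods of Donoho [2], they computed recovery thresholds from the angles of a weighted cross-polytope. At the outset they reduce the $n$ weights to $u$. Since entries of one class are statistically identical, they assume, explicitly without proof, that the optimal weights are constant on classes [1, Section 4].

Later work determined the best weights of this form for the limiting threshold; see Tanaka and Raymond [3], Oymak, Khajehnejad and Hassibi [4], and Flinth [5]. Misra and Parrilo [6] and Díaz, Junca, Rincón and Velasco [7] allow one weight per entry. Their formulas minimize a convex upper bound that separates over the entries, so the minimizer is automatically symmetric. The exact recovery probability is examined in [7] by Monte Carlo methods. That probability is not concave in the weights, and its symmetry does not force its maximizers to be symmetric. To our knowledge, whether they are has not been investigated.

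This paper makes three contributions. First, for a single class we show that equal weights are the unique maximizer up to scale, at every problem size with at least two measurements. Second, we show that the assumption of [1] can fail for every $u\ge2$. Third, we show that in high dimension it holds above the recovery threshold, for an arbitrary partition with sparsity fractions bounded away from $0$ and $1$. This last statement is exact: a single unequal pair of weights within a class is strictly suboptimal.

The first result is also an extremal theorem for random polytopes. Expected face numbers are known for projections of regular polytopes [8, 9], for sections of the cube [10, 11], and for Gaussian samples with unequal variances (Kabluchko and Schange [12]). We show that the regular case is the maximum in each of the corresponding weighted families.

Sections 2 and 3 fix the notation and the model. Section 4 states the results and Section 5 derives them, with the longer lemmas proved in the appendix. Section 6 treats polytopes, and Section 7 lists what remains open.

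## 2 Basic Definitions and Notations

We write $T+j$ and $T-j$ for $T\cup\{j\}$ and $T\setminus\{j\}$. The variables $g,g_1,g_2,\dots$ are independent standard normals, with density $\varphi$ and distribution function $\Phi$. The $\mathcal N(0,\Omega)$ density is $\varphi_\Omega$. We put $G=2\Phi-1$ and $\kappa=G'(0)=\sqrt{2/\pi}$. A weight vector $\mathbf w$ has positive entries, and
$$v_i=w_i^2,\qquad \theta_i=\log w_i,\qquad \Omega_T=\sum_{i\in T}v_i,\qquad \partial_i=\partial/\partial v_i .$$
The $m\times n$ matrix $\mathbf A$ has i.i.d. $\mathcal N(0,1)$ entries.

The solid angle of a cone is its standard Gaussian measure within its linear hull. For faces $\mathcal F\subseteq\mathcal G$ of a polytope, the internal angle $\beta(\mathcal F,\mathcal G)$ and the external angle $\zeta(\mathcal F,\mathcal G)$ are the solid angles of the tangent and normal cones of $\mathcal G$ at $\mathcal F$. We use three known facts.

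**Fact 1** (Grassmann angles [8, 13, 14]). Let $\mathcal P\subset\mathbb R^n$ be a polytope of dimension greater than $m$, and let $\mathcal C$ be its tangent cone at a proper face $\mathcal F$. Put $V_l=\sum\beta(\mathcal F,\mathcal G)\zeta(\mathcal G,\mathcal P)$, summed over the $l$-dimensional faces $\mathcal G\supseteq\mathcal F$, with $\mathcal G=\mathcal P$ allowed. Then
$$\mathbb P\{\ker\mathbf A\cap\mathcal C=\{0\}\}=2(V_{m-1}+V_{m-3}+\cdots)=1-2(V_{m+1}+V_{m+3}+\cdots).$$

**Fact 2** (conic Steiner formula [15]). The squared distance from a standard Gaussian vector to the polar cone of $\mathcal C$ is distributed as the mixture of the laws $\chi^2_l$ with probabilities $V_l$.

**Fact 3** (Schläfli's formula [16]). In a smooth family of polyhedral cones of fixed combinatorial type, the differential of the solid angle is a sum over the faces of codimension two. Each face contributes its own solid angle times the differential of its dihedral angle, measured as a fraction of $2\pi$.

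## 3 Problem Description

**Definition** (nonuniform sparse model [1]). Let $K_1,\dots,K_u$ partition $\{1,\dots,n\}$, with $|K_a|=n_a$, and fix integers $0\le k_a\le n_a$. A set $S$ is *admissible* if $|S\cap K_a|=k_a$ for all $a$. The support of the signal $\mathbf x_0$ is a uniformly random admissible set. We write $k=\sum_a k_a$, and $p_i=k_a/n_a$ for $i\in K_a$.

Throughout, $1\le k\le m<n$, and $\mathbf x_0$ is independent of $\mathbf A$. The decoder solves
$$\min_{\mathbf A\mathbf x=\mathbf A\mathbf x_0}\ \sum_{i=1}^n w_i|x_i| .$$
Let $P_S(\mathbf w)$ be the probability that a fixed $\mathbf x_0$ with support $S$ is the unique solution. It does not depend on the signs or magnitudes of the nonzero entries. The *recovery probability* $P(\mathbf w)$ is the average of $P_S(\mathbf w)$ over admissible $S$. It is invariant under scaling of $\mathbf w$ and under permutations within classes. We call $\mathbf w$ *class-constant* if it is constant on every $K_a$.

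The best threshold for $m/n$ attainable with class-constant weights is known [4, 5] to be
$$\delta^*=\frac1n\sum_{i=1}^n\delta(p_i),\qquad \delta(p)=\min_{x\ge0}\Big[p(1+x^2)+(1-p)\,\mathbb E(|g|-x)_+^2\Big]. \tag{1}$$
Doubling $o(n)$ of the weights does not change a threshold, so thresholds cannot decide whether the optimal weights are class-constant. We therefore take $P$ itself as the objective.

## 4 Summary of Main Results

- **Problem 1.** When there is only one class, can unequal weights ever help?
- **Problem 2.** When there are several classes, is anything lost by using class-constant weights?

Say that $\mathbf w$ is *flatter* than $\mathbf w'$ if, for all $i,j$, the ratio $w_i/w_j$ lies in the closed interval between $1$ and $w_i'/w_j'$. Clipping the weights, adding a positive constant to them, and raising them to a power in $[0,1]$ all make them flatter.

**Theorem 4.1.** *Let $u=1$ and $m\ge2$. If $\mathbf w$ is flatter than $\mathbf w'$ and not proportional to it, then $P(\mathbf w)>P(\mathbf w')$. The constant vectors are the only maximizers of $P$, and its only critical points.*

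For $m=1$ we have $P\equiv1/n$, so this settles Problem 1. The corresponding statement for several classes is false.

**Theorem 4.2.** *Take $u\ge2$ classes of size two, each with one nonzero entry, and let $m=u$. Then $\sup_{\mathbf w}P(\mathbf w)\ge2^{-u}$, whereas every class-constant $\mathbf w$ satisfies*
$$P(\mathbf w)\le 0.87\sqrt{u/2}\;(0.85)^{u-2}\,2^{-u}<2^{-u}.$$
*For $u=2$, the best class-constant value is $\frac2\pi\arcsin\frac13=0.2163\ldots<\frac14$.*

In these examples there are too few measurements for reliable recovery. The next theorem shows that, in high dimension, enough measurements restore the symmetry. It places no restriction on the number of classes, and it covers the partition of Theorem 4.2.

**Theorem 4.3.** *For every $\eta>0$ there is $n_0(\eta)$ with the following property. Suppose that $n\ge n_0$, that $\eta\le p_i\le1-\eta$ for all $i$, and that*
$$\delta^*+\eta\le m/n\le1-\eta .$$
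*Then for every $\mathbf w$ that is not class-constant there is a class-constant $\mathbf w'$ with $P(\mathbf w')>P(\mathbf w)$.*

For completeness we record that no weights at all work below $\delta^*$. This is a routine extension of the lower bound in [5], and it is proved in Appendix E.

**Proposition 4.4.** *If $\eta\le p_i\le1-\eta$ for all $i$ and $m/n\le\delta^*-\eta$, then $\sup_{\mathbf w}P(\mathbf w)\to0$ as $n\to\infty$.*

## 5 Derivation of the Main Results

### 5.1 Variation of the Recovery Probability

We may assume that $\mathbf x_0\ge0$ and that it lies on the boundary of the ball $\mathcal P_{\mathbf w}=\{\mathbf x:\sum w_i|x_i|\le1\}$. It is then in the relative interior of the face $\mathcal F=\operatorname{conv}\{\mathbf e_i/w_i:i\in S\}$. Recovery succeeds exactly when $\ker\mathbf A$ meets the tangent cone at $\mathcal F$ trivially, so Fact 1 gives $P_S$.

For each $T\supseteq S$ there are $2^{|T\setminus S|}$ congruent faces $\mathcal G\supseteq\mathcal F$ of dimension $|T|-1$ supported on $T$. Let $H(S,T)$ be the density at zero of
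$$Z_{S,T}=\sum_{i\in S}w_ig_i+\sum_{i\in T\setminus S}w_i|g_i| .$$
As in [1, Section 5.2], with $s_j=w_j/\sqrt{\Omega_T}$,
$$2^{|T\setminus S|}\beta(\mathcal F,\mathcal G)=\sqrt{2\pi\Omega_T}\,H(S,T),\qquad \zeta(\mathcal G,\mathcal P_{\mathbf w})=\int_0^\infty\varphi(x)\prod_{j\notin T}G(s_jx)\,dx. \tag{2}$$
Indeed, $\beta(\mathcal F,\mathcal G)$ is the probability that $g_j\ge0$ for all $j\in T\setminus S$, given $\sum_Tw_ig_i=0$, so the first formula is Bayes' rule. The second holds because the normal cone consists of the vectors with $\mathbf x_T=t\mathbf w_T$ and $|x_j|\le tw_j$ off $T$, for some $t\ge0$.

For an index set $U$, define
$$q(U)=\int_0^\infty t\,e^{-t^2\Omega_U/2}\prod_{j\notin U}G(tw_j)\,dt>0 .$$

**Lemma 5.1.** *With $T$ ranging over the $m$-element sets containing $S$,*
$$dP_S=2\kappa\sum_{T}H(S,T)\sum_{j\notin T}w_j\,q(T+j)\sum_{i\in T}v_i\,(d\theta_j-d\theta_i). \tag{3}$$

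*Proof.* The first step is an identity of the kind known as a higher Schläfli formula (compare [17]). Abbreviate $\zeta(\mathcal G)=\zeta(\mathcal G,\mathcal P_{\mathbf w})$, and write $\mathcal E\prec\mathcal G$ when $\mathcal E$ is a face of $\mathcal G$ of codimension two. The dihedral angles of tangent and normal cones are then $\beta(\mathcal E,\mathcal G)$ and $\frac12-\beta(\mathcal E,\mathcal G)$ respectively. Fact 3 gives
$$d\beta(\mathcal F,\mathcal G)=\sum_{\mathcal E:\ \mathcal F\subseteq\mathcal E\prec\mathcal G}\beta(\mathcal F,\mathcal E)\,d\beta(\mathcal E,\mathcal G),\qquad d\zeta(\mathcal E)=-\sum_{\mathcal G:\ \mathcal E\prec\mathcal G}\zeta(\mathcal G)\,d\beta(\mathcal E,\mathcal G).$$
Put $\Lambda_l=\sum\beta(\mathcal F,\mathcal G)\,d\zeta(\mathcal G)$, summed over the $l$-dimensional faces containing $\mathcal F$. The two formulas and the product rule give $dV_l=\Lambda_l-\Lambda_{l-2}$. The first sum in Fact 1 therefore telescopes, and
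$$dP_S=2\Lambda_{m-1}.$$
Now differentiate the external angle in (2) and substitute $x=t\sqrt{\Omega_T}$. This gives
$$\frac{\partial\zeta}{\partial s_j}=\frac{\Omega_T}{\pi}\,q(T+j),\qquad ds_j=\frac{w_j}{\Omega_T^{3/2}}\sum_{i\in T}v_i\,(d\theta_j-d\theta_i).$$
Multiplying by the internal angle in (2) yields (3). ∎

The internal angles, which are hard to evaluate, are not differentiated in (3). For one class we need only the following property of them.

**Lemma 5.2.** *If $|T|\ge2$ and $i\in T$, then $w_iH(S,T)$ is strictly increasing in $w_i$.*

*Proof.* Let $Y$ be $Z_{S,T}$ with its $i$th term removed. Conditioning on $Y$ gives
$$w_iH(S,T)=\begin{cases}\mathbb E\,\varphi(Y/w_i),& i\in S,\\ 2\,\mathbb E[\varphi(Y/w_i);\,Y<0],& i\notin S.\end{cases}$$
The integrand is strictly increasing in $w_i$ when $Y\ne0$, which holds almost surely. In the second case $\mathbb P\{Y<0\}>0$, because $S$ is nonempty. ∎

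### 5.2 Special Case of $u=1$

*Proof of Theorem 4.1.* Let $N(T)$ be the sum of $H(S,T)$ over the $k$-element subsets $S\subseteq T$. It is a symmetric function of the weights in $T$. Sum (3) over $S$ and group the terms by $U=T+j$:
$$\binom nk dP=2\kappa\sum_{|U|=m+1}q(U)\sum_{\{i,j\}\subseteq U}w_iw_j\big[w_iN(U-j)-w_jN(U-i)\big](d\theta_j-d\theta_i).$$
With $R=U-i-j$, the bracket is $w_iN(R+i)-w_jN(R+j)$. These are the values of one function at $w_i$ and at $w_j$, and that function is strictly increasing by Lemma 5.2. Hence
$$dP=-\sum_{i<j}C_{ij}(\mathbf w)\,(d\theta_i-d\theta_j),\qquad \operatorname{sign}C_{ij}=\operatorname{sign}(\theta_i-\theta_j). \tag{4}$$

Move $\boldsymbol\theta$ linearly from $\log\mathbf w$ to $\log\mathbf w'$. Every difference $\theta_i-\theta_j$ stays fixed or moves away from zero, and at least one moves. By (4), $P$ strictly decreases. A constant vector is flatter than every other vector, which identifies the maximizers. Finally, at a nonconstant $\boldsymbol\theta$, the derivative in the direction $\boldsymbol\theta$ is negative, so there are no other critical points. ∎

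### 5.3 Classes of Size Two

*Proof of Theorem 4.2.* Since $m=k$, Fact 1 and (2) give
$$P_S=2V_{m-1}=\mathbb E\prod_{j\notin S}G(s_j|g|),\qquad s_j=w_j/\sqrt{\Omega_S}.$$
Give the two entries of each class the weights $\varepsilon$ and $1$. With probability $2^{-u}$ the support consists of the light entries, and for that support $P_S\to1$ as $\varepsilon\to0$. Thus $\sup P\ge2^{-u}$.

For class-constant weights, $\sum_{j\notin S}s_j^2=1$. The function $x\mapsto\log G(\sqrt x)$ is concave, so the product is largest when all $s_j=u^{-1/2}$. The best class-constant value is therefore
$$A_u=\mathbb E\,G(|g|/\sqrt u)^u=\kappa\sqrt u\int_0^\infty\big(e^{-t^2/2}G(t)\big)^u\,dt .$$
For $u=2$ this is the expected product of the signs of $g/\sqrt2-g_1$ and $g/\sqrt2-g_2$. Their correlation is $1/3$, so $A_2=\frac2\pi\arcsin\frac13<0.87/4$.

A centered square has at most the Gaussian measure of the centered disc of equal area. This is Pólya's bound $G(t)^2\le1-e^{-2t^2/\pi}$. With $b=2/\pi$, it gives
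$$e^{-t^2}G(t)^2\le\max_{0\le s\le1}s(1-s^b)=b\,(1+b)^{-1-1/b}<0.18<0.425^2 .$$
Hence $A_u\le\sqrt{u/2}\,(0.425)^{u-2}A_2$, which is the stated bound. The factor $0.87\sqrt{u/2}\,(0.85)^{u-2}$ is below $0.91$ for $u=2,3$ and decreases afterwards. ∎

### 5.4 Arbitrary Classes Above the Threshold

We first show that any competitive weight vector is close in mean square to a class-constant one. We then show that, near such a vector, balancing two weights of the same class always increases $P$.

#### 5.4.1 Location of Competitive Weights

Fix $z>1$. Put $\lambda=1-z^{-2}$ and $\rho(s)=\mathbb Ee^{-s|g|}$, so that $\rho'(s)=s\rho(s)-\kappa$. For $x\ge0$ define
$$M_1(x)=\mathbb Ee^{\lambda(g-x)^2/2}=ze^{(z^2-1)x^2/2},\qquad M_0(x)=\mathbb Ee^{\lambda(|g|-x)_+^2/2}=G(x)+z\rho(zx)e^{-x^2/2}.$$
Note that $1\le M_0\le z$. We also need two bounded continuous functions,
$$\alpha(x)=1-\frac{G(x)}{M_0(x)},\qquad \sigma(x)=\frac{xe^{-x^2/2}\big(\kappa-zx\rho(zx)\big)}{M_0(x)}=-\frac{x\,(\log M_0)'(x)}{z^2-1}.$$
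Their dependence on $z$ is suppressed.

By Hölder's inequality $\log M_0$ is convex. Therefore
$$\psi(p,x)=p\log M_1(x)+(1-p)\log M_0(x)$$
has second derivative at least $p(z^2-1)$ in $x$. For $0<p<1$ its derivative at $0$ is negative, so it has a unique minimizer $y(p)>0$. This minimizer is continuous in $p$ and satisfies
$$p\,y(p)^2=(1-p)\,\sigma(y(p)). \tag{5}$$
Let $\mathbf y$ be the class-constant vector with entries $y_i=y(p_i)$.

Lemmas 5.3 and 5.5 concern a sequence of models with $n\to\infty$ whose $p_i$ and $m/n$ obey the bounds in Theorem 4.3, for a fixed $\eta$.

**Lemma 5.3.** *Suppose that $P(\mathbf w)\ge P(\mathbf w')$ for all class-constant $\mathbf w'$. After passing to a subsequence and rescaling $\mathbf w$, there is a fixed $z>1$ such that*
$$\|\mathbf w-\mathbf y\|_2^2=o(n),\qquad \sum_i(1-p_i)\,\alpha(y_i)=m-k+o(n). \tag{6}$$

The proof is in Appendix B.

#### 5.4.2 Balancing Two Weights

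Label two indices of one class $1$ and $2$, with $w_1>w_2$. The next two lemmas are proved in Appendices C and D. The first holds at every problem size.

**Lemma 5.4.** *If $S$ contains both or neither of the indices $1,2$, then $(\partial_2-\partial_1)P_S\ge0$.*

**Lemma 5.5.** *Assume (6). For all large $n$, uniformly over such pairs and over sets $S_0$ that avoid $1,2$ and for which $S_0+1$ is admissible,*
$$(\partial_2-\partial_1)\big(P_{S_0+1}+P_{S_0+2}\big)>0 .$$

Thus only supports containing exactly one of the two indices can favor unequal weights. These supports are responsible for Theorem 4.2. Lemma 5.5 controls them by using $z>1$, which is a consequence of being above the threshold.

*Proof of Theorem 4.3.* Suppose the theorem fails. Then there is a sequence of models with $n\to\infty$, and vectors $\mathbf w$ that are not class-constant, to which Lemma 5.3 applies. So we may assume (6).

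Let $\bar{\mathbf v}$ be obtained by averaging the squared weights $\mathbf v$ over each class, and put $\mathbf v(s)=(1-s)\mathbf v+s\bar{\mathbf v}$. The function $\sum_i(\sqrt{v_i}-y_i)^2$ is convex in $\mathbf v$ and invariant under permutations within classes. Hence (6) holds uniformly along this segment.

Average Lemmas 5.4 and 5.5 over the admissible supports. For large $n$ and all $s<1$, we get $(\partial_j-\partial_i)P>0$ at $\mathbf v(s)$ whenever $i,j$ lie in the same class and $v_i>v_j$. Therefore
$$\frac{dP}{ds}=\sum_{a=1}^u\frac1{n_a}\sum_{\{i,j\}\subseteq K_a}(v_i-v_j)(\partial_j-\partial_i)P>0\qquad(0\le s<1).$$
The class-constant weights $\sqrt{\bar v_i}$ strictly outperform $\mathbf w$, which is a contradiction. ∎

## 6 Face Numbers of Random Polytopes

Let $\mathbf a_1,\dots,\mathbf a_n$ be the columns of $\mathbf A$.

**Theorem 6.1.** *Let $2\le m<n$ and $0\le j\le m-1$. For each of the following random polytopes, the expected number of $j$-dimensional faces strictly increases when $\mathbf w$ is replaced by a flatter vector that is not proportional to it:*

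1. *the polytope $\operatorname{conv}\{\pm\mathbf a_i/w_i\}$;*
2. *the section of the box $\prod_i[-w_i,w_i]$ by a uniformly random $m$-dimensional linear subspace;*
3. *the polytope $\operatorname{conv}\{\mathbf a_i/w_i\}$, provided $n\ge m+2$.*

*In each case the maximum is attained exactly at equal weights.*

*Proof.* The first polytope is $\mathbf A\mathcal P_{\mathbf w}$. Almost surely, its proper faces correspond to the faces of $\mathcal P_{\mathbf w}$ whose tangent cones meet $\ker\mathbf A$ trivially [8, 9]. Its expected number of $(k-1)$-faces is thus $2^k\binom nkP(\mathbf w)$ with $u=1$, and Theorem 4.1 applies.

The polar of the first polytope is $\{\mathbf h:|\langle\mathbf a_i,\mathbf h\rangle|\le w_i\text{ for all }i\}$. The map $\mathbf A^T$ carries it onto the section of the box by the range of $\mathbf A^T$, which is a uniformly random subspace. This proves the second case.

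For the third case, repeat Lemma 5.1 for the simplex $\operatorname{conv}\{\mathbf e_i/w_i\}$. There is now one face for each $T$. Its internal angle is unchanged, and its external angle is $\int_{\mathbb R}\varphi(x)\prod_{l\notin T}\Phi(s_lx)\,dx$ [12, Theorem 1.6]. Formula (3) then holds with $2\kappa$ replaced by $2^{k-m}\kappa$ and $q(U)$ replaced by
$$\int_{\mathbb R}t\,e^{-t^2\Omega_U/2}\prod_{l\notin U}\Phi(tw_l)\,dt .$$
This integral is positive, because the product is nonempty and increasing in $t$. The argument of Section 5.2 now applies unchanged. ∎

Taking $\mathbf w=(1,\dots,1,M)$ and letting $M\to\infty$ in the first case recovers the monotonicity in $n$ proved by Kabluchko and Thäle [18].

## 7 Conclusion and Future Work

Class-constant weights are exactly optimal for one class at every problem size, and for any number of classes in high dimension above the threshold. Symmetry of the model alone does not guarantee this, as Theorem 4.2 shows.

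Several questions remain open. Our proof gives no explicit value of $n_0(\eta)$, and it does not cover the window $m/n=\delta^*+o(1)$ or sparsity fractions tending to $0$ or $1$. For classes of size two, we have not located the value of $m/n$ at which the symmetry breaks. Finally, Theorem 4.2 uses the fixed number of nonzero entries in each class. We do not know whether the symmetry can break when the entries are nonzero independently of one another.

# Appendix. Proof of Important Lemmas

The letter $c$ denotes positive constants that do not depend on $n$.

## A. A Change of Measure

Angle sums are estimated by large deviations in [1, 2]. We use a tilting that treats the internal angle, the external angle and the choice of face together.

Fix $z>1$, a set $D$ of at most $n$ indices with weights $w_j$, a number $\Omega>0$ and an integer $r$. For $B\subseteq D$ put
$$Z_B=\sum_{j\in B}w_j|g_j|,\qquad \Pi_B(t)=\prod_{j\in D\setminus B}G(tw_j).$$
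Under a new measure $\mathbb Q$, let a random set $\mathsf B$ contain each $j\in D$ independently with probability $\alpha(w_j)$. Independently, let the $\xi_j$ be independent with densities $2\varphi(x)e^{-zw_jx}/\rho(zw_j)$ on $x>0$. Define
$$Z=\sum_{j\in\mathsf B}w_j\xi_j,\qquad W=e^{-(Z-z\Omega)^2/(2\Omega)},\qquad \Theta(t)=e^{-(t^2-1)(\Omega+\Omega_{\mathsf B})/2}\,\frac{\Pi_{\mathsf B}(t)}{\Pi_{\mathsf B}(1)} .$$
Completing the square gives, for every $f\ge0$,
$$\sum_{|B|=r}e^{-t^2(\Omega+\Omega_B)/2}\,\Pi_B(t)\,\mathbb E[f(Z_B)\varphi_\Omega(Z_B)]=\Gamma\;\mathbb E_{\mathbb Q}\big[f(Z)W\Theta(t);\,|\mathsf B|=r\big], \tag{7}$$
where
$$\Gamma=(2\pi\Omega)^{-1/2}\,z^{-r}e^{(z^2-1)\Omega/2}\prod_{j\in D}M_0(w_j).$$

**Lemma A.1.** *Suppose that $\Omega\ge cn$, that $\Omega+\Omega_D=O(n)$, and that at least $cn$ of the weights in $D$ lie in a fixed compact subset of $(0,\infty)$. Suppose also that*
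$$\sum_{j\in D}\alpha(w_j)=r+o(n),\qquad \sum_{j\in D}\sigma(w_j)=\Omega+o(n).$$
*Then for every fixed $\varepsilon>0$,*
$$\int_1^{1+1/n}\mathbb E_{\mathbb Q}\big[W\Theta(t);\ |\mathsf B|=r,\ |Z-z\Omega|\le\varepsilon n\big]\,dt\ge e^{-o(n)} .$$

*Proof.* Tilt $\mathbb Q$ by $e^{s|\mathsf B|}$. For $|s|\le1$ the mean of $|\mathsf B|$ has derivative at least $cn$ in $s$, so some $s=o(1)$ makes the mean exactly $r$. If a sum of independent Bernoulli variables has an integer mean, that integer is its most likely value [19]. So $|\mathsf B|=r$ has tilted probability at least $1/(n+1)$, and
$$\mathbb Q\{|\mathsf B|=r\}\ge e^{-|s|n}/(n+1)=e^{-o(n)}.$$

Next, $\mathbb E_{\mathbb Q}Z=z\sum_D\sigma(w_j)=z\Omega+o(n)$. Each $\xi_j$ is stochastically dominated by $|g|$, and $\Omega_D=O(n)$. The subgaussian Hoeffding inequality gives $\mathbb Q\{|Z-z\Omega|>\varepsilon'n\}\le e^{-c(\varepsilon')n}$ for each fixed $\varepsilon'\le\varepsilon$ and large $n$. Outside this event, $W\ge e^{-O(\varepsilon'^2n)}$. Also $\Theta(t)\ge c$ on $[1,1+1/n]$. Letting $\varepsilon'\to0$ proves the lemma. ∎

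## B. Proof of Lemma 5.3

*Step 1: an upper bound on failure.* For the weighted ball, the squared distance in Fact 2 is
$$\Delta_S=\min_{t\ge0}\Big[\sum_{i\in S}(g_i-tw_i)^2+\sum_{i\notin S}(|g_i|-tw_i)_+^2\Big]. \tag{8}$$
Fact 2 gives $\sum_lz^lV_l=\mathbb Ee^{\lambda\Delta_S/2}$, and Fact 1 gives $1-P_S\le2z^{-m}\sum_lz^lV_l$. Apply these to a class-constant $\mathbf w'$ and take $t=1$ in (8). For every $z>1$,
$$1-P(\mathbf w)\le1-P(\mathbf w')\le2z^{-m}\exp\sum_i\psi(p_i,w_i'). \tag{9}$$
If $w_i'$ is the minimizer in (1) for $p=p_i$, then $\psi(p_i,w_i')=\delta(p_i)\log z+O((z-1)^2)$ uniformly in $i$. Since $m\ge(\delta^*+\eta)n$, a fixed $z$ close to $1$ gives $1-P(\mathbf w)\le e^{-cn}$.

*Step 2: choice of a support.* Normalize so that $\sum p_iw_i^2=n$. Then $\|\mathbf w\|_2^2\le n/\eta$. Along a subsequence, $(m-k)/n\to r_0$, and the measures placing mass $(1-p_i)/n$ at each $w_i$ converge weakly to a measure $\mu$ on $[0,\infty)$. This measure has finite second moment and total mass at least $r_0+\eta$.

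For bounded $f$, the sum $\sum_{j\notin S}f(w_j)$ has variance $O(n)$, since it arises from sampling without replacement independently in each class. Hence the measure $\mu_S$ placing mass $1/n$ at each $w_j$, $j\notin S$, converges to $\mu$ in probability. Moreover $\mathbb E\,\Omega_S=n$ and $\Omega_S\le n/\eta$, so
$$\mathbb P\{\Omega_S\ge(1-\varepsilon)n\}\ge\varepsilon\eta .$$

Let $\varepsilon_n\ge1/n$ tend to zero slowly enough. With probability at least $\varepsilon_n\eta/2$, we have $\Omega_S\ge(1-\varepsilon_n)n$ and $\mu_S$ is within $\varepsilon_n$ of $\mu$ in a metric for weak convergence. Among these supports choose one with the smallest failure probability. Along a further subsequence,
$$\mu_S\to\mu,\qquad \Omega_S/n\to\omega\ge1,\qquad 1-P_S(\mathbf w)\le\frac{2n}{\eta}\big(1-P(\mathbf w)\big)\le e^{-cn}. \tag{10}$$

*Step 3: $\mu$ is not concentrated at $0$.* Otherwise $\sum_{j\notin S}w_j=o(n)$. Let $\mathbf b$ agree with $\mathbf w$ on $S$ and vanish elsewhere, and let $-\mathbf h$ be its orthogonal projection onto $\ker\mathbf A$. Then $\langle\mathbf b,\mathbf h\rangle\le-\eta n/2$ with probability tending to one. The law of $\mathbf h$ is invariant under rotations fixing $\mathbf b$, so $\mathbb Eh_j^2\le\Omega_S/(n-1)=O(1)$ for $j\notin S$. Thus $\sum_{j\notin S}w_j|h_j|=o(n)$ in probability. It follows that $\mathbf h$ is a descent direction at $\mathbf x_0\ge0$ with probability tending to one, contradicting (10).

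*Step 4: a lower bound on failure.* For $z>1$, let $t(z)$ minimize the strictly convex function
$$\tfrac12(z^2-1)\,\omega t^2+\int\log M_0(tx)\,d\mu(x),\qquad t\ge0 .$$
By Step 3 the derivative at $0$ is negative, so $t(z)>0$ and
$$\int\sigma(t(z)x)\,d\mu(x)=\omega\,t(z)^2 .$$
The functions $t(z)$ and $r(z)=\int\alpha(t(z)x)\,d\mu(x)$ are continuous. Comparison with $t=0$ gives $(z^2-1)\,\omega\,t(z)^2\le2\log z$, so $t(z)\to0$ as $z\to\infty$. Since $\alpha\ge1-G$, the value $r(z)$ then tends to the total mass of $\mu$, which exceeds $r_0$.

Suppose that $r(z)\ge r_0$. Choose integers $l\equiv m\pmod2$ with $m+2\le l\le n$ and $(l-k)/n\to r(z)$. By Fact 1 and (2),
$$1-P_S\ge V_{l-1}=\sum_{T\supseteq S,\ |T|=l}\Omega_TH(S,T)\int_0^\infty e^{-t^2\Omega_T/2}\prod_{j\notin T}G(tw_j)\,dt .$$
This expression is scale invariant, so we may evaluate it at the weights $t(z)\mathbf w$. For those weights, apply (7) and Lemma A.1 with $D=S^c$, $\Omega=\Omega_S$ and $r=l-k$, noting that $H(S,S\cup B)=\mathbb E\varphi_\Omega(Z_B)$. We obtain
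$$1-P_S\ge e^{-o(n)}\,z^{-l}\prod_{i\in S}M_1(t(z)w_i)\prod_{i\notin S}M_0(t(z)w_i). \tag{11}$$
The right side is at least $e^{-o(n)}z^{-n}$, which contradicts (10) if $z$ is close to $1$. Hence $r(z)<r_0$ near $z=1$, and by continuity $r(z)=r_0$ for some $z>1$. Fix this $z$ and take $l=m+2$.

*Step 5: comparison.* Since $\mu_S\to\mu$ and $\omega\ge1$, the logarithm of the two products in (11) is at least $\sum_i\psi(p_i,t(z)w_i)-o(n)$. Combine (10), (11) and (9) with $\mathbf w'=\mathbf y$ to get
$$\sum_i\big[\psi(p_i,t(z)w_i)-\psi(p_i,y_i)\big]\le o(n).$$
Strong convexity gives $\|t(z)\mathbf w-\mathbf y\|_2^2=o(n)$. The second relation in (6) follows from $r(z)=r_0$, because $\alpha$ is bounded and continuous. ∎

## C. Proof of Lemma 5.4

Since $d\theta_i=dv_i/(2v_i)$, formula (3) gives
$$\partial_iP_S=\kappa\sum_{T\not\ni i}H(S,T)\,\frac{\Omega_T\,q(T+i)}{w_i}-\kappa\sum_{T\ni i}H(S,T)\sum_{j\notin T}w_j\,q(T+j), \tag{12}$$
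where $T\supseteq S$ and $|T|=m$. If $1,2\in S$, the two derivatives are equal.

Now let $1,2\notin S$ and $i\in\{1,2\}$. Grouping (12) by the argument of $q$ gives
$$\partial_iP_S=\sum_{U\supseteq S+i,\ |U|=m+1}q(U)J_i(U),\qquad J_i(U)=\frac{\kappa\,\Omega_U}{w_i}H(S,U-i)-\kappa\sum_{j\in U\setminus S}w_jH(S,U-j).$$
If $U=R+1+2$ contains both indices, then Lemma 5.2 gives
$$J_2(U)-J_1(U)=\frac{\kappa\,\Omega_U}{w_1w_2}\big[w_1H(S,R+1)-w_2H(S,R+2)\big]>0 .$$

It remains to compare $U=T+1$ with $U=T+2$, for $T$ avoiding both indices. Let $f_T$ be the density of $Z_{S,T}$. Gaussian integration by parts gives
$$\mathbb E[gF(g)]=\mathbb EF'(g),\qquad \mathbb E[|g|F(|g|)]=\kappa F(0)+\mathbb EF'(|g|).$$
Applying these to each term of $Z_{S,U}$, we get
$$xf_U(x)=-\Omega_Uf_U'(x)+\kappa\sum_{j\in U\setminus S}w_jf_{U-j}(x).$$
Take $x=0$ and $U=T+i$, and use $f_U'(0)=\mathbb Ef_T'(-w_i|g|)$. Then
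$$J_i(T+i)=\frac{\Omega_U}{w_i}\Big[\kappa f_T(0)-w_i\,\mathbb Ef_T'(-w_i|g|)\Big]=\frac{\Omega_U}{w_i}\,\mathbb E\big[|g|f_T(-w_i|g|)\big].$$
Consequently $q(T+i)J_i(T+i)$ is the value at $w=w_i$ of
$$\int_0^\infty te^{-t^2\Omega_T/2}\prod_{j\notin T}G(tw_j)\cdot\frac{\Omega_T+w^2}{w^2}\cdot\frac{we^{-t^2w^2/2}}{G(tw)}\cdot\mathbb E\big[|g|f_T(-w|g|)\big]\,dt .$$

The last three factors are positive and decreasing in $w$. This is clear for the first. For the second, use $G(s)e^{s^2/2}/s=\kappa\int_0^1e^{s^2(1-x^2)/2}dx$. For the third, $f_T$ is a mixture of Gaussian densities with nonnegative means, so it increases on $(-\infty,0]$. The term with $i=2$ is therefore the larger one. ∎

## D. Proof of Lemma 5.5

*Step 1: an exact formula.* Let $D$ be the complement of $S_0+1+2$, and use the notation of Appendix A with $r=m-k$. Apply (12) to $S=S_0+1$. The sets $T$ containing $2$ cancel in $\partial_2-\partial_1$. Each remaining set has the form $T=S\cup B$, with $B\subseteq D$ and $|B|=r$, and contributes
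$$\kappa H(S,T)\Big[\sum_{j\in D\setminus B}w_j\,q(T+j)+\frac{\Omega_{T+2}\,q(T+2)}{w_2}\Big].$$
The derivative of $G(tw_j)$ in $t$ is $\kappa w_je^{-t^2v_j/2}$. Also $|D\setminus B|=n-m-1>0$, so $\Pi_B(0)=0$, and integration by parts gives $\Omega_{T+2}\,q(T+2)=\int_0^\infty e^{-t^2\Omega_{T+2}/2}\Pi_B'(t)\,dt$. The contribution therefore equals
$$H(S,T)\int_0^\infty e^{-t^2\Omega_T/2}\,\Pi_B'(t)\,L(t,w_2)\,dt,$$
where
$$L(t,w)=tG(tw)+\frac\kappa we^{-t^2w^2/2}=\mathbb E\,|t+g/w| .$$

For $v\in[v_2,v_1]$, put $\Omega=\Omega_{S_0}+v$ and $h_B(t,v)=e^{-t^2(\Omega+\Omega_B)/2}\,\mathbb E\varphi_\Omega(Z_B)$. Adding the corresponding formula for $S_0+2$, we obtain
$$(\partial_2-\partial_1)(P_{S_0+1}+P_{S_0+2})=\sum_{|B|=r}\int_0^\infty\Pi_B'(t)\big[h_B(t,v_1)L(t,w_2)-h_B(t,v_2)L(t,w_1)\big]dt .$$
The function $L$ decreases in $w$, so the bracket is at least $L(t,w_1)\int_{v_2}^{v_1}\frac{\partial h_B}{\partial v}\,dv$. It thus suffices to show, for each $v\in[v_2,v_1]$, that
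$$I=\sum_{|B|=r}\int_0^\infty\Pi_B'(t)\,\ell(t)\,e^{-t^2(\Omega+\Omega_B)/2}\;\mathbb E\big[\varphi_\Omega(Z_B)\,b(Z_B,t)\big]\,dt>0,$$
where
$$b(x,t)=\frac{x^2}{\Omega^2}-\frac1\Omega-t^2,\qquad \ell(t)=\frac{L(t,w_1)}{L(1,w_1)} .$$
Since $L$ increases in $t$ and $L/t$ decreases in $t$, we have $\ell(t)\le1+t$ everywhere and $\ell(t)\ge1$ for $t\ge1$.

Write $I=I_+-I_-$ according to the positive and negative parts of $b$. We show that the integral concentrates at $t\approx1$ and $Z_B\approx z\Omega$, where $b\approx z^2-1>0$.

*Step 2: the positive part.* By (6), $v_1=o(n)$, $\|\mathbf w\|_2^2=O(n)$, and $\Omega=\sum p_iy_i^2+o(n)$. Moreover, $w_j-y_j=o(1)$ for all but $o(n)$ indices. These estimates are uniform in the pair, in $S_0$ and in $v$, because $\mathbf y$ is class-constant. Together with (5) and (6), they verify the hypotheses of Lemma A.1.

Since $|D\setminus B|\ge\eta n-1$, some $j\in D\setminus B$ has $w_j=O(1)$. Hence $\Pi_B'(t)\ge c\,\Pi_B(t)$ on $[1,1+1/n]$. On that interval, $b(x,t)\ge c$ whenever $|x-z\Omega|\le\varepsilon n$, for a small fixed $\varepsilon$. By (7) and Lemma A.1,
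$$I_+\ge\Gamma e^{-o(n)}. \tag{13}$$

*Step 3: the negative part.* Fix $1<t_1<t_2<z$. For large $n$,
$$b_-(x,t)\le(1+t)^2\big(\mathbf 1\{0\le x<t_2\Omega\}+\mathbf 1\{t>t_1\}\big)\qquad(x\ge0).$$
For $s\ge0$ and $X=\Omega+\Omega_B=O(n)$, integration by parts gives
$$\int_s^\infty\Pi_B'(t)(1+t)^3e^{-t^2X/2}dt\le X\int_s^\infty\Pi_B(t)(1+t)^4e^{-t^2X/2}dt .$$
Now apply (7) and drop the restriction $|\mathsf B|=r$. With $E(t)=\mathbb E_{\mathbb Q}\Theta(t)$,
$$I_-\le O(n)\,\Gamma\Big[e^{-(z-t_2)^2\Omega/2}\int_0^\infty(1+t)^4E(t)\,dt+\int_{t_1}^\infty(1+t)^4E(t)\,dt\Big]. \tag{14}$$

By independence,
$$E(t)=e^{-(t^2-1)\Omega/2}\prod_{j\in D}\frac{M(t,w_j)}{M(1,w_j)},\qquad M(t,x)=G(tx)+z\rho(zx)e^{-t^2x^2/2}.$$
Each ratio is at most $1+z$. So for a large fixed $t_3$, the range $t\ge t_3$ contributes at most $e^{-cn}$ to the integrals in (14). On $[0,t_3]$ we have, uniformly,
$$\log E(t)\le\sum_i\big[F_{p_i}(t)-F_{p_i}(1)\big]+o(n),\qquad F_p(t)=-\tfrac12p\,t^2y(p)^2+(1-p)\log M(t,y(p)).$$

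Put $s=t\,y(p)$ and $C=z\rho(z\,y(p))$. Then $F_p'(t)$ has the sign of
$$(1-p)(\kappa-Cs)-ps\big(G(s)e^{s^2/2}+C\big).$$
This expression is strictly decreasing in $s$, and it vanishes at $t=1$ by (5). So $F_p$ has its unique maximum at $t=1$. By compactness, $F_p(t)-F_p(1)\le-c$ for $t\in[t_1,t_3]$ and $p\in[\eta,1-\eta]$.

The first integral in (14) is therefore at most $e^{o(n)}$, and the second is at most $e^{-cn}$. Hence $I_-\le\Gamma e^{-cn}$, and (13) gives $I>0$ for large $n$. ∎

## E. Proof of Proposition 4.4

Fact 1 gives $P_S\le2\sum_{l<m}V_l$. For $l<m$ and large $n$, we have $\mathbb P\{\chi_l^2\le m+\eta n/2\}\ge\frac12$. By Fact 2,
$$P(\mathbf w)\le4\,\mathbb P\{\Delta_S\le(\delta^*-\eta/2)n\},$$
where both $S$ and the $g_i$ are random.

Truncate each summand in (8) at a constant $C=C(\eta)$. For large $C$, the $i$th truncated summand has mean at least $\delta(p_i)-\eta/4$, whatever the value of $x=tw_i$. For large $x$ this holds because the event $i\in S$ alone contributes at least $1\ge\delta(p_i)$. For bounded $x$ it follows from Dini's theorem.

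Since $(g-x)^2=(g-x)_+^2+(x-g)_+^2$, the average of the truncated summands is a sum of two monotone random functions of $t$. Each takes values in $[0,C]$, has a continuous mean, and has variance $O(1/n)$ at every $t\in[0,\infty]$. Choose $O(C/\eta)$ values of $t$, including $0$ and $\infty$, such that both means change by at most $\eta/20$ between consecutive values. Apply Chebyshev's inequality at these values and monotonicity between them. With probability $1-O(1/n)$, the average exceeds $\delta^*-\eta/2$ for all $t$ simultaneously. All constants depend only on $\eta$, so $\sup_{\mathbf w}P(\mathbf w)=O(1/n)$. ∎
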